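\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Asymptotic consistency of data-driven interdiction:\\ a short proof via the follower's policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit an interdiction game of Ketkov and Prokopyev, in which a \emph{leader} and a \emph{follower} each optimize a worst-case conditional value-at-risk over a Wasserstein ball built from their own samples. Their main theorem states that the optimal values and solutions of this game converge to those of the game with a known distribution. We give a short, self-contained proof. Once the follower's response is recorded for every decision of the leader, an optimal solution satisfies two families of inequalities on a compact set that does not depend on the data. The theorem follows by passing to the limit in these inequalities, and the only probabilistic tool is the strong law of large numbers. The same proof gives a joint limit in the two sample sizes, in place of an iterated limit superior, and allows any Wasserstein radii that tend to zero.
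\end{abstract}

\noindent\emph{Keywords:} Interdiction; Bilevel optimization; Wasserstein distance; Asymptotic consistency

\section{Introduction}\label{sec:intro}
In an interdiction game, a \emph{leader} disables some resources and a \emph{follower} then makes the most profitable use of those that remain. The linear version of this game is
\[
[\textbf{DI}]:\quad \min_{\bx\in X}\ \max_{\by\in Y(\bx)}\ \bc^\top\by,
\]
where $X=\{\bx\in\{0,1\}^m:\mathbf{H}\bx\le\mathbf{h}\}$ and $Y(\bx)=\{\by\in\R^n_+:\mathbf{F}\by+\mathbf{L}\bx\le\mathbf{f}\}$. Throughout, we assume:
\begin{itemize}
\item[\textbf{A1}.] $X\neq\emptyset$, and $Y(\bx)$ is a non-empty polytope for every $\bx\in X$.
\end{itemize}

Ketkov and Prokopyev \cite{KP} let the profit vector $\bc$ be random, with a distribution that each player knows only through samples. Their main result on the ensuing \emph{distributionally robust interdiction} (DRI) model is its asymptotic consistency \cite[Theorem~2]{KP}. Our purpose is to prove this theorem more simply.

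\subsection{Related literature}
\textbf{Consistency of the DRI model.} The only earlier proof that we know is the one in \cite{KP}. Its obstacle is that the leader's feasible set moves with the follower's data. It therefore freezes these data, sends the leader's sample size to infinity, and only then lets the follower's sample size grow. It invokes a one-stage consistency theorem \cite[Theorem~3.6]{EK} once for each player, and it uses a continuity lemma for the follower's problem \cite[Lemma~3]{KP}. Four further steps establish closedness of the feasible set, feasibility of the limit, and two opposite bounds on the optimal value.

\textbf{One-stage models.} The one-stage theorem is due to Mohajerin Esfahani and Kuhn \cite{EK}. For Lipschitz losses, Cherukuri and Hota \cite[Lemma~3.6]{CH} show that worst-case expectations of the kind considered here converge uniformly, and they remark that vanishing radii suffice. Our Lemma~\ref{lem} is a version of this fact. We prove it by the usual finite-net argument for uniform laws of large numbers; see, e.g., \cite[Chapter~7]{SDR}.

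\textbf{Stability of Stackelberg games.} Approximations of two-level problems were studied by Loridan and Morgan \cite{LM}, and limits of equilibria by Fudenberg and Levine \cite{FL}. Closest to our argument is the work of Caruso, Ceparano and Morgan. They prove that subgame perfect equilibria of Stackelberg games are stable under perturbations when the follower's best response is unique \cite{CCM1}, and they relate limits of perturbed bilevel solutions to such equilibria \cite{CCM2}. The general principle behind our proof is thus known. We use none of these results as a black box.

\subsection{Our approach and contributions}
We keep track of the follower's entire \emph{policy}, that is, one optimal response for each $\bx\in X$, as in the definition of a subgame perfect equilibrium. Since $X$ is finite, the policies form a fixed compact subset of a Euclidean space. A single convergent subsequence then controls the leader's optimal solution together with all of its competitors, and the moving feasible set needs no limit analysis of its own. This gives the following:
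\begin{itemize}
\item A complete proof of \cite[Theorem~2]{KP} that consists of one estimate and one passage to the limit; see Table~\ref{tab}.
\item A stronger statement from the same proof. The two sample sizes may grow at any relative speed, and the Wasserstein balls need not contain the true distribution. In particular, the result covers the radii $\delta_i/\sqrt{k_i}$ used in the experiments of \cite{KP}.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|ll}
 & This paper & Ketkov and Prokopyev \cite{KP}\\\hline
Probabilistic input & strong law of large numbers & \cite[Theorem~3.6]{EK}, applied twice\\
Bilevel argument & one limit in two inequalities & two nested limits, four steps\\
Radii & vanishing & vanishing, with coverage guarantees\\
Optimal values & joint limit & iterated limit superior\\\hline
\end{tabular}
\caption{The two proofs of asymptotic consistency.}\label{tab}
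\end{table}

Section~\ref{sec:model} describes the model. Section~\ref{sec:conv} contains the proof and two by-products, and Section~\ref{sec:concl} concludes.

\textbf{Notation.} The subscripts $l$ and $f$ indicate the leader and the follower. We write $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the $\ell_p$-norm for a fixed $p\in[1,\infty]$.

\section{Model setup and assumptions}\label{sec:model}
The model and the labels \textbf{A1}--\textbf{A5} are those of \cite{KP}.

\textbf{Full information model.} Let $\Q^*$ be the distribution of $\bc$.
\begin{itemize}
\item[\textbf{A2}.] $\Q^*$ is supported on a known non-empty compact polyhedron $S\subseteq\R^n$.
\end{itemize}
Let $T$ be the smallest closed interval that contains $\bc^\top\by$ for all $\bc\in S$, $\bx\in X$ and $\by\in Y(\bx)$. The sets
\[
\bar Y(\bx):=Y(\bx)\times T\quad\text{and}\quad U:=\bigcup_{\bx\in X}\bar Y(\bx)
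\]
are compact. For confidence levels $\alpha_l,\alpha_f\in[0,1)$ and $\bu=(\by,t)$, put
\[
h_l(\bu,\bc):=t+\frac{(\bc^\top\by-t)^+}{1-\alpha_l},\qquad
h_f(\bu,\bc):=t+\frac{(\bc^\top\by-t)^-}{1-\alpha_f},
\]
and let $v_i(\bu):=\E_{\Q^*}\{h_i(\bu,\bc)\}$ for $i\in\{l,f\}$. The full information problem, in the variables $\bw=(\bx,\by,t_f,t_l)$, is
\[
[\textbf{SI}]:\quad z^*:=\min\Big\{v_l(\by,t_l):\ \bx\in X,\ \ (\by,t_f)\in\argmax_{\bu\in\bar Y(\bx)}v_f(\bu),\ \ t_l\in T\Big\}.
\]
The variables $t_l$ and $t_f$ come from the representation \cite{RU} of the right- and left-tail conditional values-at-risk (CVaRs):
\begin{equation}\label{eq:cvar}
\rho_l(\by,\Q):=\min_{t\in\R}\E_\Q\{h_l(\by,t,\bc)\},\qquad
\rho_f(\by,\Q):=\max_{t\in\R}\E_\Q\{h_f(\by,t,\bc)\}.
\end{equation}
For feasible $\by$ and $\bc\in S$, both $h_l$ and $-h_f$ are non-increasing in $t$ to the left of $T$ and non-decreasing to the right of $T$. Hence, for distributions on $S$, we may replace $\R$ by $T$ in \eqref{eq:cvar}. In particular, $z^*$ is the optimal value of the optimistic bilevel problem in which the leader minimizes $\rho_l(\by,\Q^*)$ and the follower maximizes $\rho_f(\by,\Q^*)$.

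\textbf{Distributional uncertainty.} The players observe $\Q^*$ through data.
\begin{itemize}
\item[\textbf{A3}.] The data sets of the leader and the follower are the first $k_l$ and the first $k_f\le k_l$ terms of an i.i.d.\ sequence with distribution $\Q^*$.
\end{itemize}
``Almost surely'' refers to the law $\Q^{*\infty}$ of this sequence. Let $\hat\Q_i$ be the empirical distribution of the data of player $i$. The ambiguity set $\mathcal{Q}_i$ consists of all distributions $\Q$ on $S$ with
\[
\inf_{\pi}\int_{S\times S}\|\bc-\bc'\|_p\,\pi(\mathrm{d}\bc,\mathrm{d}\bc')\le\varepsilon_i,
\]
where $\pi$ ranges over the couplings of $\Q$ and $\hat\Q_i$, and $\varepsilon_i=\varepsilon_i(k_i)\ge0$. Assumption \textbf{A4} of \cite{KP} requires that the radii tend to zero and that the probabilities of $\Q^*\notin\mathcal{Q}_i$ be summable in $k_i$. We need only its first part:
\begin{itemize}
\item[\textbf{A4$'$}.] $\varepsilon_i(k_i)\to0$ as $k_i\to\infty$, for $i\in\{l,f\}$.
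\end{itemize}
With the worst-case objectives
\[
\hat v_l(\bu):=\sup_{\Q\in\mathcal{Q}_l}\E_\Q\{h_l(\bu,\bc)\},\qquad
\hat v_f(\bu):=\inf_{\Q\in\mathcal{Q}_f}\E_\Q\{h_f(\bu,\bc)\},
\]
the problem that appears in \cite[Theorem~2]{KP} is
\[
[\textbf{DRI}]:\quad \hat z(k_l,k_f):=\min\Big\{\hat v_l(\by,t_l):\ \bx\in X,\ \ (\by,t_f)\in\argmax_{\bu\in\bar Y(\bx)}\hat v_f(\bu),\ \ t_l\in T\Big\}.
\]
The last hypothesis of that theorem is:
\begin{itemize}
\item[\textbf{A5}.] For each $\bx\in X$, the function $v_f$ has exactly one maximizer on $\bar Y(\bx)$.
\end{itemize}
The follower in [\textbf{DRI}] may still have several optimal responses.

\section{Convergence analysis}\label{sec:conv}
\subsection{Convergence of the objective functions}
One estimate serves both players.

\begin{lemma}\label{lem}
Let \textbf{A1}--\textbf{A3} and \textbf{A4$\,'$} hold, and let $i\in\{l,f\}$. Then $v_i$ and $\hat v_i$ are continuous on $U$, and almost surely
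\[
\Delta_i:=\sup_{\bu\in U}\ \sup_{\Q\in\mathcal{Q}_i}\big|\E_\Q\{h_i(\bu,\bc)\}-v_i(\bu)\big|\longrightarrow0\quad\text{as }k_i\to\infty.
\]
In particular, almost surely $\hat v_i\to v_i$ uniformly on $U$.
\end{lemma}

\begin{proof}
The polynomial $\bc^\top\by-t$ is Lipschitz on the bounded set $U\times S$, and the maps $a\mapsto a^\pm$ are Lipschitz. So there is a constant $\Lambda$ such that, on $U\times S$,
\begin{equation}\label{eq:lip}
|h_i(\bu,\bc)-h_i(\bu',\bc')|\le\Lambda\big(\|\bu-\bu'\|+\|\bc-\bc'\|_p\big).
\end{equation}
Expectations, suprema and infima preserve the Lipschitz constant in $\bu$, which gives continuity.

Integrating \eqref{eq:lip} with $\bu'=\bu$ against the couplings of $\Q\in\mathcal{Q}_i$ and $\hat\Q_i$ shows that the means of $h_i(\bu,\cdot)$ under these two distributions differ by at most $\Lambda\varepsilon_i$. Now fix $\eta>0$ and a finite $\eta$-net $D\subseteq U$. Moving $\bu$ to a nearest point of $D$ changes each mean by at most $\Lambda\eta$. Therefore,
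\[
\Delta_i\le\Lambda\varepsilon_i+2\Lambda\eta+\max_{\bd\in D}\big|\E_{\hat\Q_i}\{h_i(\bd,\bc)\}-v_i(\bd)\big|.
\]
The last term tends to zero almost surely by the strong law of large numbers. Thus $\limsup\Delta_i\le2\Lambda\eta$ almost surely, and it remains to take $\eta=1,\frac12,\frac13,\dots$
\end{proof}

\subsection{Convergence of the optimal values and solutions}
By an \emph{accumulation point} of a family $\hat\bw(k_l,k_f)$ we mean its limit along some sequence of pairs $(k_l,k_f)$ with $\min\{k_l,k_f\}\to\infty$. Part (iii) below is \cite[Theorem~2]{KP}, where accumulation points are taken in one index at a time.

\begin{theorem}\label{thm}
Let \textbf{A1}--\textbf{A3}, \textbf{A4$\,'$} and \textbf{A5} hold. Then $[\mathbf{DRI}]$ has an optimal solution for all sample sizes. Almost surely, for every choice of optimal solutions $\hat\bw(k_l,k_f)$:
\begin{itemize}
\item[\textup{(i)}] $\hat z(k_l,k_f)\to z^*$ as $\min\{k_l,k_f\}\to\infty$.
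\item[\textup{(ii)}] Every accumulation point of $\hat\bw(k_l,k_f)$ is optimal in $[\mathbf{SI}]$.
\item[\textup{(iii)}] In particular, $\limsup_{k_f\to\infty}\limsup_{k_l\to\infty}\hat z(k_l,k_f)=z^*$. If $\bw(k_f)$ is a subsequential limit of $\hat\bw(k_l,k_f)$ as $k_l\to\infty$, and $\bw$ is a subsequential limit of $\bw(k_f)$ as $k_f\to\infty$, then $\bw$ is optimal in $[\mathbf{SI}]$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\hat v_f$ is continuous, the feasible set of [\textbf{DRI}] is a finite union of non-empty compact sets, one for each $\bx\in X$. The continuous objective attains its minimum there.

Fix a sample path on which $\Delta_l\to0$ and $\Delta_f\to0$. Take any sequence of sample sizes with $\min\{k_l,k_f\}\to\infty$, and mark its $j$-th problem by a superscript $j$. Write the chosen optimal solution as $(\bx^j,\bu^j(\bx^j),t_l^j)$. For every other $\bx\in X$, let $\bu^j(\bx)$ be any maximizer of $\hat v_f^j$ on $\bar Y(\bx)$. This defines a policy $\bu^j(\cdot)=(\by^j(\cdot),t_f^j(\cdot))$. Every point $(\bx,\bu^j(\bx),t)$ with $\bx\in X$ and $t\in T$ is feasible in the $j$-th problem, so
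\begin{subequations}\label{eq:data}
\begin{align}
\hat v_f^j\big(\bu^j(\bx)\big)&\ge\hat v_f^j(\bu)&&\forall\,\bx\in X,\ \bu\in\bar Y(\bx),\\
\hat z^j=\hat v_l^j\big(\by^j(\bx^j),t_l^j\big)&\le\hat v_l^j\big(\by^j(\bx),t\big)&&\forall\,\bx\in X,\ t\in T.
\end{align}
\end{subequations}
The triples $(\bx^j,\bu^j(\cdot),t_l^j)$ lie in the compact set $X\times\prod_{\bx\in X}\bar Y(\bx)\times T$. Pass to a subsequence on which they converge to some $(\bx^*,\bu^*(\cdot),t_l^*)$ and, as $X$ is finite, $\bx^j=\bx^*$. Write $\bu^*(\cdot)=(\by^*(\cdot),t_f^*(\cdot))$. By Lemma~\ref{lem}, $\hat v_i^j$ converges uniformly to the continuous function $v_i$. Hence \eqref{eq:data} gives, in the limit,
\begin{subequations}\label{eq:limit}
\begin{align}
v_f\big(\bu^*(\bx)\big)&\ge v_f(\bu)&&\forall\,\bx\in X,\ \bu\in\bar Y(\bx),\label{eq:limit-f}\\
\lim_{j\to\infty}\hat z^j=v_l\big(\by^*(\bx^*),t_l^*\big)&\le v_l\big(\by^*(\bx),t\big)&&\forall\,\bx\in X,\ t\in T.\label{eq:limit-l}
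\end{align}
\end{subequations}
By \eqref{eq:limit-f} and \textbf{A5}, the feasible points of [\textbf{SI}] are exactly the points $(\bx,\bu^*(\bx),t)$ with $\bx\in X$ and $t\in T$. So \eqref{eq:limit-l} says that $(\bx^*,\bu^*(\bx^*),t_l^*)$ is optimal in [\textbf{SI}] and that $\hat z^j\to z^*$.

Thus every sequence with $\min\{k_l,k_f\}\to\infty$ has a subsequence along which the values tend to $z^*$ and the solutions tend to an optimal solution of [\textbf{SI}]. This proves (i) and (ii).

The first claim of (iii) follows from (i). For the second, given $j$, choose $k_f\ge j$ with $\|\bw(k_f)-\bw\|\le1/j$, and then $k_l\ge k_f$ with $\|\hat\bw(k_l,k_f)-\bw(k_f)\|\le1/j$. This exhibits $\bw$ as an accumulation point, so (ii) applies.
\end{proof}

The proof never compares the two data sets. It therefore also applies when each player draws from a separate i.i.d.\ sequence, as in the ``true basic model'' of \cite[Section~4]{KP}.

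\subsection{Two by-products}
The results of this subsection are not needed for Theorem~\ref{thm}. First, \textbf{A5} was used only to interpret \eqref{eq:limit}. To see what remains without it, let
\[
z^+:=\min_{\bx\in X}\ \max\Big\{\rho_l(\by,\Q^*):\ (\by,t_f)\in\argmax_{\bu\in\bar Y(\bx)}v_f(\bu)\Big\}
\]
be the full information value when the follower breaks ties against the leader. The lower bound below corresponds to a remark after Theorem~2 in \cite{KP}; for related results on general perturbed bilevel problems, see \cite{CCM2}.

\begin{corollary}
Let \textbf{A1}--\textbf{A3} and \textbf{A4$\,'$} hold. Then, almost surely, as $\min\{k_l,k_f\}\to\infty$,
\[
z^*\le\liminf\hat z(k_l,k_f)\le\limsup\hat z(k_l,k_f)\le z^+.
\]
Moreover, Theorem~\ref{thm} remains true if \textbf{A5} is replaced by the condition $z^+=z^*$.
\end{corollary}

\begin{proof}
Every sequence with $\min\{k_l,k_f\}\to\infty$ still has a subsequence satisfying \eqref{eq:limit}. By \eqref{eq:limit-f}, the limit solution is feasible in [\textbf{SI}], so its value $\lim_j\hat z^j$ is at least $z^*$. Minimizing the right-hand side of \eqref{eq:limit-l} over $t$ and $\bx$ gives $\lim_j\hat z^j\le\min_{\bx\in X}\rho_l(\by^*(\bx),\Q^*)\le z^+$. If $z^+=z^*$, the limit solution is optimal, and the proof of Theorem~\ref{thm} ends as before.
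\end{proof}

Second, the model in \cite{KP} is initially written with the CVaRs \eqref{eq:cvar}, and a minimax theorem brings it to the form [\textbf{DRI}]. Our argument also applies to the initial form, with no minimax theorem and no uniqueness requirement on $t_f$.

\begin{corollary}
Let \textbf{A1}--\textbf{A3} and \textbf{A4$\,'$} hold, and let $\rho_f(\cdot,\Q^*)$ have exactly one maximizer on each $Y(\bx)$. Then the conclusions of Theorem~\ref{thm} hold, in the variables $(\bx,\by)$, for the problem
\[
\min\Big\{\sup_{\Q\in\mathcal{Q}_l}\rho_l(\by,\Q):\ \bx\in X,\ \ \by\in\argmax_{\tilde\by\in Y(\bx)}\ \inf_{\Q\in\mathcal{Q}_f}\rho_f(\tilde\by,\Q)\Big\}
\]
and its full information counterpart, in which both ambiguity sets are replaced by $\{\Q^*\}$.
\end{corollary}

\begin{proof}
Restricting $t$ to $T$ in \eqref{eq:cvar} shows that $\rho_i(\cdot,\Q)$ is $\Lambda$-Lipschitz for every $\Q$ on $S$, and that $|\rho_i(\by,\Q)-\rho_i(\by,\Q^*)|\le\Delta_i$ for all $\Q\in\mathcal{Q}_i$ and all feasible $\by$. So both worst-case CVaRs are continuous and, almost surely, converge uniformly to the true ones. These are the only properties of the objectives used in the proof of Theorem~\ref{thm}, which now applies with $t_l$, $t_f$ and $T$ deleted.
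\end{proof}

\section{Conclusion}\label{sec:concl}
The consistency of the DRI model rests on two elementary facts: the worst-case objectives converge uniformly, and the follower's policies form a compact set. Together they reduce the theorem to one limit in the optimality inequalities of the two players. The form of the CVaR enters the proof of Theorem~\ref{thm} only through \eqref{eq:lip}. The same argument therefore covers other Lipschitz losses, provided that the leader has finitely many decisions and that the support and the follower's feasible sets are compact.

\begin{thebibliography}{9}
\bibitem{CCM1} F.~Caruso, M.~C. Ceparano and J.~Morgan (2022). Asymptotic behavior of subgame perfect Nash equilibria in Stackelberg games. CSEF Working Paper 661.

\bibitem{CCM2} F.~Caruso, M.~C. Ceparano and J.~Morgan (2024). Lower Stackelberg equilibria: from bilevel optimization to Stackelberg games. CSEF Working Paper 715.

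\bibitem{CH} A.~Cherukuri and A.~R. Hota (2020). Consistency of distributionally robust risk- and chance-constrained optimization under Wasserstein ambiguity sets. arXiv:2012.08850.

\bibitem{FL} D.~Fudenberg and D.~Levine (1986). Limit games and limit equilibria. \emph{Journal of Economic Theory} 38(2), 261--279.

\bibitem{KP} S.~S. Ketkov and O.~A. Prokopyev (2025). Data-driven interdiction with asymmetric cost uncertainty: a distributionally robust optimization approach. arXiv:2504.19022.

\bibitem{LM} P.~Loridan and J.~Morgan (1989). A theoretical approximation scheme for Stackelberg problems. \emph{Journal of Optimization Theory and Applications} 61, 95--110.

\bibitem{EK} P.~Mohajerin Esfahani and D.~Kuhn (2018). Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. \emph{Mathematical Programming} 171, 115--166.

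\bibitem{RU} R.~T. Rockafellar and S.~Uryasev (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk} 2(3), 21--41.

\bibitem{SDR} A.~Shapiro, D.~Dentcheva and A.~Ruszczy\'nski (2009). \emph{Lectures on Stochastic Programming: Modeling and Theory}. SIAM.
\end{thebibliography}

\end{document}
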